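\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tj}{\tilde{\jmath}_0}

\title{The Time to Consensus under Random Delays:\\
\large Exact Law and Sharp Tail in the Original Time Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time after which an honest Nakamoto chain with i.i.d.\ random delays stays ahead of a slower private adversarial chain. Dey, Gopalan and Subramanian determined, up to constant factors, the tail of the number of queue cycles preceding this time. We treat the time itself. In their model we find its exact distribution and its joint transform with the number of cycles. Unless the delay is trivial, its tail is $Ct^{-1/2}\lambda^t(1+O(1/t))$, and given consensus at time $t$, the rescaled honest lead converges to a Brownian bridge. No moment assumption on the delay is needed. The two asymptotic results extend to light-tailed batches of blocks, under non-degeneracy and aperiodicity conditions.
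\end{abstract}

\section{Introduction}

A party that records a payment or a shipment on a blockchain needs to know when the record becomes final. If blocks are created about as fast as they propagate, then some honest blocks extend outdated copies of the chain and are wasted. The time to finality then depends on the whole distribution of the network delay. This paper computes that dependence in the model of Dey, Gopalan and Subramanian~\cite{DGS}.

\subsection{Nakamoto Blockchains with Delays and an Adversary}

In~\cite{DGS}, one block arrives per time step. With probability $p$ it is honest, and it extends the longest honest chain as that chain stood a random number $\xi$ of steps earlier. Otherwise it extends the adversary's chain, with no delay. Honest nodes never build on adversarial blocks, and all of our results concern this adversary. The \emph{time to consensus} $\tau$ is the first time from which the honest chain is always the longer one.

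Adversarial blocks can be viewed as arrivals to a queue, and increments of the honest height as services. Let $T$ be the number of cycles of this queue up to consensus. The main result of~\cite{DGS}, Theorem~3.2 there, assumes that $\E\xi<\infty$ and that the queue is stable. It states that
\begin{equation}\label{eq:old}
C_1\gamma^n\le \pr(T\ge n)\le C_2\gamma^n ,
\end{equation}
with an explicit $\gamma<1$ and unspecified constants. The authors leave three questions open: how to return to the original time scale, what the most likely path to a late consensus is, and how to allow several blocks per step.

\subsection{Contributions of This Work}

We answer these three questions and sharpen~\eqref{eq:old}. The starting point is that consensus can only occur when the honest height increases, and at such a time the system regenerates. The event $\{\tau=t\}$ thus involves the lead at times $t-1$ and $t$, together with an independent escape event. It puts no constraint on the earlier path. In this way we avoid the dependence between the number of cycles and their lengths.

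\subsubsection{Results for Bitcoin}
Section~\ref{sec:bitcoin} illustrates the method on the stylized Bitcoin model of~\cite{DGS}, where it reduces to a classical computation. The decay rate that we obtain differs from the one in~\cite[Corollary~2.5]{DGS}, and we discuss the difference there.

\subsubsection{General Results}
Assume that the queue is stable. The delay may have infinite mean, and may even be infinite with a probability less than one.
\begin{enumerate}
\item \emph{The original time scale.} If $\xi\not\equiv1$, then $\pr(\tau\ge t)=Ct^{-1/2}\lambda^t(1+O(1/t))$, and we identify $C$ and $\lambda$ (Theorem~\ref{thm:tail}).
\item \emph{Exact laws.} With one block per step, we compute the distribution and mean of $\tau$, and the joint transform of $\tau$ and $T$. We replace~\eqref{eq:old} by $\pr(T>n)=c_*\gamma^n+O(\gamma_1^n)$, where $c_*$ is explicit and $\gamma_1<\gamma$ (Theorem~\ref{thm:exact}).
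\item \emph{The most likely path.} If $\xi\not\equiv1$, then given $\tau=t$, the two chains grow at the same speed, and their rescaled difference converges to a Brownian bridge. The number of cycles is then only of order $\sqrt t$ (Theorem~\ref{thm:path}).
\item \emph{Several blocks per step.} The tail and the bridge limit hold for batches satisfying (A1)--(A4) of Section~\ref{sec:model}. The lead may then have unbounded jumps in both directions.
\end{enumerate}

\subsection{Related Literature}

The closest work is~\cite{DGS}, from which we take the model, the queue and the constants $z_*,j_0,\gamma$. The renewal structure of the honest height is due to Dey and Gopalan~\cite{DG}.

Without delay, Grunspan and P\'erez-Marco~\cite{GP} find the exact probability of a double spend and its asymptotics in the confirmation depth. Li, Guo and Ren~\cite{LGR} give an exact series for the private attack as a function of time, also without delay. For bounded delays, upper and lower bounds on the failure probability are given in~\cite{LGR,GR,CG}. For random delays, Sankagiri, Gandlur and Hajek~\cite{SGH} prove exponential upper bounds, and Doger, Ulukus and Akar~\cite{DUA} use an $M/G/1$-type recursion to prove upper and lower bounds in terms of depth. These upper bounds apply to wider classes of attacks than ours, in different network models. They do not give the law or the sharp tail of $\tau$.

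Our tools are classical. Doney~\cite{Doney} studies the asymptotics of last exit times for walks with i.i.d.\ increments, and Chiu and Yin~\cite{CY} compute their transform for spectrally negative L\'evy processes. Here the increments are modulated by the age of the current service, which is unbounded, and the arrivals and services are dependent. For exponential tilting and the Pollaczek--Khinchine and Cram\'er--Lundberg arguments, see~\cite{Asm}. Lemma~\ref{lem:local} is a local renewal theorem of a known kind (see~\cite{Mog}), which we prove with the error term that we need. The bridge limit uses the sampling theorem in~\cite[Section~24]{Bil}.

\section{Stylized Bitcoin Model}\label{sec:bitcoin}

Let $\xi\in\{1,\infty\}$, and put $q:=1-p$ and $\mu:=p\,\pr(\xi=1)$. Suppose that $0<\rho:=q/\mu<1$. In the Poisson embedding of~\cite[Section~2]{DGS}, the honest lead $D$ jumps by $+1$ at rate $\mu$ and by $-1$ at rate $q$, independently of $D_0$. Let $\tau^{\rm c}$ be the time from which $D\ge1$ forever, and let $s_*:=(\sqrt\mu-\sqrt q)^2$.

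\begin{proposition}\label{prop:bitcoin}
If $\E\rho^{D_0/2}<\infty$, then as $s\to\infty$,
\[
\pr(\tau^{\rm c}>s)\sim\frac{(\mu-q)\,\E\rho^{D_0/2}}{2s_*(q\mu)^{1/4}\sqrt{\pi s}}\;e^{-s_*s}.
\]
\end{proposition}
\begin{proof}
Jumps from $0$ to $1$ occur with intensity $\mu\,\pr(D_s=0)$. After such a jump, the walk avoids $0$ forever with probability $1-\rho$. Hence the density of $\tau^{\rm c}$ on $(0,\infty)$ is
\[
(\mu-q)\,\pr(D_s=0)=(\mu-q)\,e^{-(\mu+q)s}\,\E\bigl[\rho^{D_0/2}I_{|D_0|}(2s\sqrt{q\mu})\bigr],
\]
where $I_k$ is the modified Bessel function. We have $I_k\le I_0$ and $I_k(z)\sim e^z/\sqrt{2\pi z}$. Apply dominated convergence and integrate.
\end{proof}

The stationary $M/M/1$ queue length is geometric with ratio $\rho$, so a stationary initial deficit satisfies the hypothesis. Counting ties for the honest side only shifts $D_0$ by one. Proposition~\ref{prop:bitcoin} is therefore incompatible with~\cite[Corollary~2.5]{DGS}, which states a decay rate strictly smaller than $s_*$. The difference appears to come from the holding time at the start of a cycle. Given the direction of the next jump, this time has rate $q+\mu$, whereas the transform in~\cite{DGS} uses $q$ or $\mu$. The bounds~\eqref{eq:old} are not affected.

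\section{General Model and Main Results}\label{sec:model}

\subsection{Growth Process with Batches}

At each time $t\ge1$, a \emph{batch} of $K_t$ adversarial blocks and $N_t$ ordered honest blocks arrives. The pairs $(K_t,N_t)$ are i.i.d.\ copies of $(K,N)$. The delays of the honest blocks are i.i.d.\ copies of $\xi\in\{0,1,2,\dots\}\cup\{\infty\}$, independent of the batch sizes.

The honest height starts from $H_0=0$, with $H_s=-1$ for $-\infty\le s<0$. To obtain $H_t$, set $h=H_{t-1}$ and process the honest blocks of the batch in order. A block with delay $d\ge1$ replaces $h$ by $\max(h,1+H_{t-d})$. A block with delay $0$ also sees the earlier blocks of its own batch, and replaces $h$ by $h+1$. The final value of $h$ is $H_t$.

The adversarial height is $A_t=A_{t-1}+K_t$. The \emph{lead} is $D_t:=H_t-A_t$, and $\pr_x$ denotes the law with $D_0=x\in\bZ$. The time to consensus is
\[
\tau:=\min\{t\ge0: D_s\ge1\text{ for all }s\ge t\}.
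\]
We always assume the following.
\begin{itemize}
\item[(A1)] $\E c^{K+N}<\infty$ for all $c>1$.
\item[(A2)] Each of $\{(K,N)=(1,0)\}$, $\{(K,N)=(0,1)\}$ and $\{\xi<\infty\}$ has positive probability.
\end{itemize}
For example, $K$ and $N$ may be independent Poisson variables. In the \emph{single-block model}, $\xi\ge1$, and $(K,N)$ equals $(0,1)$ with probability $p\in(0,1)$ and $(1,0)$ with probability $q=1-p$. With $x=1$ and $\E\xi<\infty$, this is the recursion of~\cite[Section~3.2]{DGS}.

\subsection{Queueing Structure}

Let $t_0=0$, and let $t_1<t_2<\cdots$ be the positive times at which $H$ increases. Consider the batch at time $t_n+i\le t_{n+1}$, where $i\ge1$. A block with delay greater than $i$ sees a height below $H_{t_n}$, and so has no effect. A block with delay in $[1,i]$ sees exactly $H_{t_n}$. Thus $H$ increases if and only if some delay in the batch is at most $i$, and the size of the increase depends only on $i$ and the batch.

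It follows that the strings of batches in the intervals $(t_{n-1},t_n]$, which we call \emph{services}, are i.i.d. For the $n$-th service we write
\begin{gather*}
R_n:=t_n-t_{n-1},\qquad J_n:=A_{t_n}-A_{t_{n-1}},\qquad G_n:=H_{t_n}-H_{t_{n-1}},\\
Z_n:=G_n-J_n,\qquad \Delta_n:=D_{t_n}-D_{t_n-1}\le G_n ,
\end{gather*}
and we drop the index for a generic service. So $Z$ is the change of the lead over a service, and $\Delta$ is its change in the final step. The variables $R,J,G$ have exponential moments by Lemma~\ref{lem:service}. Let
\[
W:=\sup_{t\ge0}\,(D_0-D_t)
\]
be the largest loss of lead. We always assume the stability condition (A3) below. We assume the aperiodicity condition (A4) only where stated.
\begin{itemize}
\item[(A3)] $\E Z>0$.
\item[(A4)] $\pr(\xi>1)>0$ or $\pr(K=N=0)>0$.
\end{itemize}
By (A3) and the strong law, $D_t\to\infty$, so $\tau$ and $W$ are a.s.\ finite.

\begin{lemma}\label{lem:Lambda}
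For each real $\theta$ there is a unique real $\Lambda(\theta)$ with $\E e^{-\Lambda(\theta)R-\theta Z}=1$. The function $\Lambda$ is analytic, and $\Lambda''>0$. It has a unique minimizer $\theta_*$ and a unique positive zero $\log(1/z_*)$. Moreover, $0<\theta_*<\log(1/z_*)$ and $\Lambda(\theta_*)<0$.
\end{lemma}

Let $\pr^\theta$ be the law under which the services are i.i.d., each with density $e^{-\Lambda(\theta)R-\theta Z}$ relative to its original law. We set
\[
\tP:=\pr^{\theta_*},\qquad \lambda:=e^{\Lambda(\theta_*)}<1,\qquad v:=e^{\theta_*}>1,\qquad m:=\tE R,\qquad \sigma^2:=\Lambda''(\theta_*).
\]

In the single-block model, $G=\Delta=1$, and Wald's identity gives $\rho:=\E J=q\,\E R$. Thus (A3) reads $\rho<1$, which is the condition $p>p_c$ of~\cite{DGS}, and (A4) excludes only $\xi\equiv1$. The constants are all determined by
\begin{equation}\label{eq:phi}
\phi(u,y):=\E u^Ry^J=\sum_{r\ge1}u^r\,p\,\pr(\xi\le r)\prod_{i=1}^{r-1}\bigl(qy+p\,\pr(\xi>i)\bigr).
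\end{equation}
The pair $(u,y)=(1/\lambda,v)$ solves $\phi=y$, $\partial_y\phi=1$. Also $\E z_*^{1-J}=1$, so our $z_*$ is that of~\cite{DGS}.

The cycles of the single-block model are defined as follows. The queue length is $Q_t:=\max_{s\le t}D_s-D_t$, and a \emph{busy period} is a maximal interval on which $Q>0$. Let $Y_{(n)}$ be the maximum of $Q$ in the $n$-th busy period. Let $X_{(n)}$ be the increase of $\max_{s\le t} D_s$ during the empty period before it, and let $S_{(n)}:=X_{(1)}+\dots+X_{(n)}$. Put
\[
T:=\max\{n\ge1: x+S_{(n)}-Y_{(n)}\le0\},\qquad j_0:=\pr(J=0),\qquad \gamma:=\frac{1-j_0}{1-j_0z_*},
\]
with $\max\emptyset=0$. Note that $j_0>0$, because $\E J<1$. The empty queue is labeled $-1$ in~\cite{DGS}, so the variable in~\eqref{eq:old} is our $T$ with $x=1$.

\subsection{Main Results}

\begin{theorem}\label{thm:tail}
Assume {\rm(A1)--(A4)}. Then
\[
\kappa:=\sum_{l\ge1}v^l\,\pr(W<l)\,\tP(\Delta\ge l)\in(0,\infty),
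\]
and, uniformly in $x\in\bZ$ and $t\ge1$,
\begin{equation}\label{eq:main}
\pr_x(\tau=t)=\frac{\kappa\,v^{-x}}{m\sigma\sqrt{2\pi t}}\;\lambda^t\left(1+O\Bigl(\frac{1+x^2}{t}\Bigr)\right).
\end{equation}
The same formula holds for $(1-\lambda)\,\pr_x(\tau\ge t)$. If $\xi\ge1$ a.s., then
\[
\kappa=v\,\E Z\;\frac{\tP(\Delta=1)}{\pr(\Delta=1)},\qquad\text{and}\qquad \pr_x(\tau\ge t)\le v^{1-x}\lambda^t\quad\text{for all }t\ge1 .
\]
In particular, $\kappa=(1-\rho)v$ in the single-block model.
\end{theorem}

\begin{theorem}\label{thm:exact}
Consider the single-block model with $\rho<1$. For $0<u<1$, let $\beta=\beta(u)$ be the unique root of $\phi(u,\beta)=\beta$ in $(0,1)$.
\begin{itemize}
\item[(a)] For $x\in\bZ$ and $n,t\ge1$,
\[
\pr_x(\tau=t,\ H_\tau=n)=(1-\rho)\,[u^ty^{n+x-1}]\,\phi(u,y)^n ,
\]
where the brackets denote a coefficient. For $x\le1$,
\[
\E_xu^\tau=\frac{(1-\rho)\,\beta^{1-x}}{1-\partial_y\phi(u,\beta)},\qquad
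\E_x\tau=\frac{(1-x)\E R+\E[RJ]}{1-\rho}+\frac{\E R\;\E[J(J-1)]}{(1-\rho)^2}.
\]
\item[(b)] For $x\ge1$ and $n\ge0$,
\[
\E_x[u^\tau;\,T>n]=\frac{1-\rho}{2\pi\ii}\oint_{|y|=1}\left(\frac{1-\phi(u,0)/\beta}{1-\phi(u,0)/y}\right)^{n}\frac{\phi(u,y)}{y-\phi(u,y)}\,\frac{dy}{y^x}.
\]
\item[(c)] For $x\ge1$ and $n\ge0$, we have $z_*^{x}\gamma^n\le\pr_x(T>n)\le z_*^{x-1}\gamma^n$. Moreover, for some $\gamma_1\in(0,\gamma)$,
\[
\pr_x(T>n)=c_*z_*^{x-1}\gamma^n+O(\gamma_1^n),\qquad c_*:=\frac{1-\rho}{\partial_y\phi(1,1/z_*)-1}.
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:path}
Assume {\rm(A1)--(A4)} and fix $x$. The following hold under $\pr_x(\,\cdot\mid\tau=t)$ as $t\to\infty$.
\begin{itemize}
\item[(a)] Both $H_{\lfloor st\rfloor}/t$ and $A_{\lfloor st\rfloor}/t$ converge in probability to $s\,\tE G/m$, uniformly in $s\in[0,1]$. The process $\bigl(D_{\lfloor st\rfloor}/(\sigma\sqrt t)\bigr)_{s\in[0,1]}$ converges weakly, in the Skorokhod space, to a standard Brownian bridge.
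\item[(b)] In the single-block model with $x\ge1$, put $\tj:=\tP(J=0)=\phi(1/\lambda,0)/v$. Then for $y\ge0$,
\[
\pr_x\bigl(T>y\sqrt t\mid\tau=t\bigr)\longrightarrow\exp\left(-\frac{2\,\tj^{\,2}\,y^2}{(1-\tj)^2\sigma^2}\right).
\]
\end{itemize}
\end{theorem}

\begin{remark}
Since~\eqref{eq:main} is uniform in $x$, it can be averaged over an independent initial lead with $\E[v^{-D_0}(1+D_0^2)]<\infty$. The factor $v^{-x}$ then becomes $\E v^{-D_0}$, and the relative error is $O(1/t)$. This covers an adversary whose head start is the stationary queue length at a service completion. Indeed, that length is distributed as $\sup_{n\ge0}(-Z_1-\dots-Z_n)$. Its tail at $k$ is at most $z_*^k$ by Doob's inequality, and $vz_*<1$.
\end{remark}

\section{Distributions of a Service, of $W$, and of the Completion Times}

\subsection{The Transform of a Service}

For $y>0$, put $a_i(y):=\E[y^K\pr(\xi>i)^N]$, with $0^0=1$. As $i\to\infty$, this decreases to the continuous function $a_\infty(y):=\E[y^K\pr(\xi=\infty)^N]$. By (A2),
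\begin{equation}\label{eq:ainf}
a_\infty(1)<1\qquad\text{and}\qquad a_\infty(y)\ge y\,\pr\bigl((K,N)=(1,0)\bigr)>0 .
\end{equation}
In particular, $\pr(R>r)=\prod_{i\le r}a_i(1)\to0$. The next lemma shows that the transform of a service has an open domain. This is why the delay needs no moments.

\begin{lemma}\label{lem:service}
For $u,y,c>0$, we have $\E[u^Ry^Jc^G]<\infty$ if and only if $u\,a_\infty(y)<1$. For all large $r$, the support of $(R,Z)$ contains $(r,2-r)$. Under {\rm(A4)} it also contains $(r,3-r)$.
\end{lemma}
\begin{proof}
Splitting on the value of $R$ gives
\[
\E[u^Ry^Jc^G]=\sum_{r\ge1}u^r\,b_r\prod_{i=1}^{r-1}a_i(y),
\]
where the contribution $b_r$ of the final batch satisfies
\[
c\,\pr\bigl((K,N)=(0,1)\bigr)\,\pr(\xi\le r)\le b_r\le\E\bigl[y^K\max(1,c)^N\bigr].
\]
So $b_r$ is bounded above, and is bounded away from zero for large $r$. If $ua_\infty(y)<1$, the terms decay geometrically. Otherwise the $r$-th term is at least $ub_r$, and the series diverges.

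A service consisting of $r-1$ single adversarial blocks and then a single honest block with delay at most $r$ has $(R,Z)=(r,2-r)$. Under (A4), its first batch can be replaced by an empty batch or by a single honest block with delay greater than $1$. This gives $(r,3-r)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Lambda}]
By Lemma~\ref{lem:service}, $\E e^{-sR-\theta Z}$ is finite exactly on the open set $\{s>\log a_\infty(e^\theta)\}$, and so it is analytic there. For fixed $\theta$, it decreases strictly from $\infty$ to $0$ on this range of $s$, by monotone and dominated convergence. Hence $\Lambda(\theta)$ exists and is unique. It is analytic by the implicit function theorem. Differentiating the defining equation twice gives
\begin{equation}\label{eq:deriv}
\E^\theta[\Lambda'(\theta)R+Z]=0,\qquad \Lambda''(\theta)\,\E^\theta R=\E^\theta\bigl[(\Lambda'(\theta)R+Z)^2\bigr].
\end{equation}
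The last expectation is positive, since $\Lambda'(\theta)r+2-r$ vanishes for at most one $r$. We have $\Lambda(0)=0$ and $\Lambda'(0)=-\E Z/\E R<0$. Finally, $\Lambda(\theta)>\log a_\infty(e^\theta)\to\infty$ as $\theta\to\infty$, by~\eqref{eq:ainf}. The remaining claims follow from strict convexity.
\end{proof}

Because the domain in Lemma~\ref{lem:service} is open, $R$ and $J$ have exponential moments under every $\pr^\theta$, and $\E^\theta c^G<\infty$ for all $c>0$. From~\eqref{eq:deriv} we also get
\begin{equation}\label{eq:moments}
\tE Z=0,\qquad \tE Z^2=m\sigma^2 .
\end{equation}

\subsection{The Distribution of $W$}

\begin{lemma}\label{lem:W}
If $\xi\ge1$ a.s., then $\pr(W=0)\,\pr(\Delta=1)=\E Z$. In the single-block model, $\pr(W=0)=1-\rho$, and there is $z_1\in(0,z_*)$ such that for $k\ge0$,
\[
z_*^{k+1}\le\pr(W>k)\le z_*^k,\qquad \pr(W>k)=c_*z_*^k+O(z_1^k).
\]
\end{lemma}
\begin{proof}
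We have $W\le\sup_{n\ge1}(J_n-Z_1-\dots-Z_{n-1})$. Therefore, for small $\theta>0$,
\[
\E e^{\theta W}\le\E e^{\theta J}\sum_{n\ge0}(\E e^{-\theta Z})^n<\infty .
\]
The lead does not increase before the last step of the first service, and $D_0-D_{t_1-1}=\Delta_1-Z_1$. Hence
\begin{equation}\label{eq:Wrec}
W=\max(\Delta_1,W')-Z_1,
\end{equation}
where $W'$ is a copy of $W$ independent of the first service. Taking means gives $\E Z=\E(\Delta_1-W')_+$. If $\xi\ge1$, then $\Delta\le1$, and this is the first claim.

Now consider the single-block model. Here $\Delta=1$, so $\pr(W=0)=1-\rho$. Also $W-1=\sup_{n\ge1}(-Z_1-\dots-Z_n)$. Doob's inequality for the mean-one martingale $z_*^{Z_1+\dots+Z_n}$ gives $\pr(W>k)\le z_*^k$.

Equation~\eqref{eq:Wrec} becomes $W=J_1+(W'-1)_+$. With $f(y):=\phi(1,y)$, it yields $\E y^W=(1-\rho)(1-y)f(y)/(f(y)-y)$, and so
\[
\sum_{k\ge0}\pr(W>k)\,y^k=\frac1{1-y}-\frac{(1-\rho)f(y)}{f(y)-y}.
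\]
The left side is analytic for $|y|<1/z_*$. The right side is meromorphic in a larger disc, by Lemma~\ref{lem:service}. The variable $J$ takes all large integer values, so on the circle $|y|=1/z_*$ we have $|f(y)|<f(1/z_*)=|y|$ unless $y=1/z_*$. The strictly convex function $f$ fixes $1$ and $1/z_*$, so $f'(1/z_*)>1$. Thus the only singularity on this circle is a simple pole, with principal part $c_*/(1-z_*y)$. This proves the asymptotic formula.

For the lower bound, let $\zeta$ be the first time at which $D_0-D_\zeta=k$. On $\{\zeta<\infty\}$, use the batches after $\zeta$ to drive a new height process $H'$, with $H'_0=0$ and $H'_s=-1$ for $s<0$. A block whose delay reaches back before $\zeta$ has no effect on $H'$. Induction on $s$ therefore gives $H_{\zeta+s}-H_\zeta\ge H'_s$ for all $s\ge0$. Since $D$ decreases only in unit steps, we obtain
\[
\pr(W\ge k+l)\le\pr(W\ge k)\,\pr(W\ge l).
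\]
Hence $\pr(W\ge k)\ge\lim_{n}\pr(W\ge nk)^{1/n}=z_*^k$.
\end{proof}

\subsection{Completion Times under the Tilted Law}

For integers $t$ and $y$, let
\[
U(t,y):=\sum_{n\ge0}\tP(t_n=t,\ Z_1+\dots+Z_n=y).
\]
At most one $n$ has $t_n=t$, so $\sum_yU(t,y)\le1$.

\begin{lemma}\label{lem:local}
Under {\rm(A4)}, uniformly in $t\ge1$ and $y\in\bZ$,
\[
U(t,y)=\frac1{m\sigma\sqrt{2\pi t}}+O\bigl((1+y^2)\,t^{-3/2}\bigr).
\]
\end{lemma}
\begin{proof}
Put $\chi(w,\eta):=\tE[w^Re^{\ii\eta Z}]$ and $\widehat U_t(\eta):=\sum_yU(t,y)e^{\ii\eta y}$. The function $\chi$ is analytic near $\{|w|\le1\}\times[-\pi,\pi]$, and
\[
\sum_{t\ge0}\widehat U_t(\eta)\,w^t=\frac1{1-\chi(w,\eta)},\qquad |w|<1 .
\]
Suppose that $\chi(w,\eta)=1$ with $|w|\le1$ and $\eta\in[-\pi,\pi]$. Then $w^Re^{\ii\eta Z}=1$ a.s. The support points in Lemma~\ref{lem:service} force $\eta=0$ and then $w=1$. This zero of $1-\chi$ is simple in $w$, because $\partial_w\chi(1,0)=m$.

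By Rouch\'e's theorem, there are $\varepsilon,\delta>0$ with the following property. For $|\eta|\le\delta$, the function $1-\chi(\cdot,\eta)$ has exactly one zero $w(\eta)$ in $|w|\le1+\varepsilon$, and it is bounded away from zero on the boundary circle. The residue theorem gives
\[
\widehat U_t(\eta)=g(\eta)\,w(\eta)^{-t}+O\bigl((1+\varepsilon)^{-t}\bigr),\qquad g(\eta):=\frac1{w(\eta)\,\partial_w\chi(w(\eta),\eta)} .
\]
Here $g$ is analytic, and $g(0)=1/m$. For $\delta\le|\eta|\le\pi$, compactness gives a common zero-free disc of radius greater than $1$. So $\widehat U_t(\eta)$ is exponentially small there, uniformly in $\eta$.

The equation defining $\Lambda$, continued analytically, shows that
\[
-\log w(\eta)=\Lambda(\theta_*-\ii\eta)-\Lambda(\theta_*)=-\tfrac12\sigma^2\eta^2+c_3\eta^3+O(\eta^4).
\]
Thus $g(\eta)w(\eta)^{-t}e^{-\ii\eta y}=m^{-1}e^{-\sigma^2t\eta^2/2}e^{\psi}$, where
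\[
\psi=(c_1-\ii y)\eta+c_3t\eta^3+O(\eta^2+t\eta^4)
\]
for constants $c_1,c_3$. If $\delta$ is small enough, then $\operatorname{Re}\psi\le1+\sigma^2t\eta^2/4$. Since $|e^\psi-1-\psi|\le|\psi|^2\max(1,e^{\operatorname{Re}\psi})$, we get
\begin{align*}
g(\eta)w(\eta)^{-t}e^{-\ii\eta y}
={}&\frac1m\,e^{-\sigma^2t\eta^2/2}\bigl(1+(c_1-\ii y)\eta+c_3t\eta^3\bigr)\\
&+O\Bigl(e^{-\sigma^2t\eta^2/4}\bigl((1+y^2)\eta^2+t\eta^4+t^2\eta^6\bigr)\Bigr).
\end{align*}
Insert this into $U(t,y)=\frac1{2\pi}\int_{-\pi}^\pi\widehat U_t(\eta)e^{-\ii\eta y}\,d\eta$. The odd terms integrate to zero over $[-\delta,\delta]$. The Gaussian term gives the stated main term, and the error integrates to $O((1+y^2)t^{-3/2})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tail}: The Original Time Scale}

Let $t\ge1$. We have $\tau=t$ if and only if $D_{t-1}\le0$ and $D_s\ge1$ for all $s\ge t$. In that case $H$ increases at time $t$, so $t=t_n$ for some $n\ge1$. If $D_t=l$, then $D_{t-1}\le0$ means $\Delta_n\ge l$. The later services are independent of the first $n$, and they keep the lead positive with probability $\pr(W<l)$. So for every event $\mathcal E$ determined by the batches up to time $t$,
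\begin{equation}\label{eq:lastexit}
\pr_x(\mathcal E,\ \tau=t)=\sum_{n,l\ge1}\pr(W<l)\,\pr_x(\mathcal E,\ t_n=t,\ D_t=l,\ \Delta_n\ge l).
\end{equation}
On the event in the last factor, the first $n$ services have likelihood ratio $d\pr/d\tP=\lambda^tv^{l-x}$. Hence
\begin{equation}\label{eq:tilted}
\pr_x(\mathcal E,\ \tau=t)=\lambda^tv^{-x}\sum_{n,l\ge1}v^l\,\pr(W<l)\,\tP_x(\mathcal E,\ t_n=t,\ D_t=l,\ \Delta_n\ge l).
\end{equation}
Take $\mathcal E$ to be the whole space and condition on the $n$-th service. This gives
\begin{equation}\label{eq:conv}
\pr_x(\tau=t)=\lambda^tv^{-x}\;\tE\sum_{1\le l\le\Delta}v^l\,\pr(W<l)\;U(t-R,\ l-x-Z).
\end{equation}

If $R\le t/2$, we apply Lemma~\ref{lem:local} together with $(t-R)^{-1/2}=t^{-1/2}+O(Rt^{-3/2})$. If $R>t/2$, we use $0\le U\le1$ and $1\le4R^2/t^2$. In both cases,
\[
U(t-R,\ l-x-Z)=\frac1{m\sigma\sqrt{2\pi t}}+O\bigl((R^2+Z^2+l^2+x^2)\,t^{-3/2}\bigr),
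\]
with a deterministic implied constant. In~\eqref{eq:conv} we have $l\le G$. By the Cauchy--Schwarz inequality and the moment bounds before~\eqref{eq:moments}, $\tE[Gv^G(R^2+Z^2+G^2)]<\infty$. Therefore $\kappa<\infty$, and
\[
\pr_x(\tau=t)=\lambda^tv^{-x}\left(\frac{\kappa}{m\sigma\sqrt{2\pi t}}+O\bigl((1+x^2)\,t^{-3/2}\bigr)\right).
\]
If $\kappa$ were zero, then~\eqref{eq:conv} would vanish for every $t\ge1$. This is impossible, since $1\le\tau<\infty$ a.s.\ under $\pr_0$. We have proved~\eqref{eq:main}. The formula for the tail follows by summation, because
\[
\sum_{k\ge0}\lambda^k(1+k/t)^{-1/2}=(1-\lambda)^{-1}+O(1/t).
\]

Finally, suppose that $\xi\ge1$. Then $\Delta\le1$, so only $l=1$ contributes to $\kappa$, and Lemma~\ref{lem:W} gives its value. On $\{\tau\ge t\}$ there is an $n$ with $t_n\ge t$ and $D_{t_n}=1$. At that index, the mean-one martingale $\lambda^{-t_n}v^{x-D_{t_n}}$ is at least $\lambda^{-t}v^{x-1}$. Doob's inequality gives $\pr_x(\tau\ge t)\le v^{1-x}\lambda^t$. \qed

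\section{Proof of Theorem~\ref{thm:exact}: Exact Laws}

\subsection{The Law of $\tau$}
In the single-block model, $H_{t_n}=n$ and $D_{t_n}=x+n-(J_1+\dots+J_n)$. By~\eqref{eq:lastexit} and Lemma~\ref{lem:W},
\[
\pr_x(\tau=t,\ H_\tau=n)=(1-\rho)\,\pr(t_n=t,\ J_1+\dots+J_n=n+x-1).
\]
This is the first formula in (a). On $|y|=1$ we have $|\phi(u,y)|\le u<1$. We may therefore write the coefficient as a Cauchy integral and sum over $n$, which gives
\begin{equation}\label{eq:contour}
\E_x[u^\tau;\,\tau>0]=\frac{1-\rho}{2\pi\ii}\oint_{|y|=1}\frac{\phi(u,y)}{y-\phi(u,y)}\,\frac{dy}{y^x},\qquad x\in\bZ .
\end{equation}
By Rouch\'e's theorem, $y-\phi(u,y)$ has exactly one zero in the unit disc, and it is simple. Since $\phi(u,0)>0$ and $\phi(u,1)<1$, this zero $\beta$ lies in $(0,1)$. The residue of the integrand there is $\beta^{1-x}/(1-\partial_y\phi(u,\beta))$.

For $x\le0$ there is no other pole, and $\tau>0$. For $x=1$ there is also a pole at $0$ with residue $-1$. Its contribution cancels the atom $\pr_1(\tau=0)=1-\rho$. This gives the formula for $\E_xu^\tau$. Since $\partial_y\phi(1,1)=\rho<1$, the function $\beta$ extends analytically through $u=1$, with $\beta(1)=1$ and $\beta'(1)=\E R/(1-\rho)$. Differentiating at $u=1$ gives $\E_x\tau$.

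\subsection{The Cycles}
Let $x\ge1$. Let $e_n$ be the time at which the queue empties after its $n$-th busy period, with $e_0=0$. A new service starts at $e_n$, and $D_{e_n}=x+S_{(n)}$. The minimum of $D$ over the $n$-th busy period is $x+S_{(n)}-Y_{(n)}$, while $D\ge1$ outside the busy periods. So $T>n$ if and only if $D_s\le0$ for some $s>e_n$. Regeneration at $e_n$ now gives
\begin{align}
\pr_x(T>n)&=\pr(W'\ge x+S_{(n)}),\label{eq:T}\\
\E_x[u^\tau;\,T>n]&=\E\Bigl[u^{e_n}\,\E_{x+S_{(n)}}[u^\tau;\,\tau>0]\Bigr],\label{eq:joint}
\end{align}
where $W'$ is a copy of $W$ independent of $S_{(n)}$.

The cycles $(e_{n-1},e_n]$ are i.i.d. Each consists of $X$ services with $J=0$, then one service with $J\ge1$, and then the time that the lead needs to climb by $J-1$. In particular,
\[
\pr(X=k)=(1-j_0)j_0^k\quad(k\ge0),\qquad \E z^{S_{(n)}}=\Bigl(\frac{1-j_0}{1-j_0z}\Bigr)^n .
\]
Inserting Lemma~\ref{lem:W} into~\eqref{eq:T} proves (c), with $\gamma_1=(1-j_0)/(1-j_0z_1)$.

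For (b), let $b\in(0,1)$ be the generating function, at $u$, of the time that the lead needs to climb by one from the start of a service. After the first service it must still climb by $J$. Hence $b=\phi(u,b)$, and $b=\beta$. For $|y|=1$, the description of a cycle gives
\[
\E[u^{e_1}y^{-X_{(1)}}]=\frac{\E[u^R\beta^{J-1};\,J\ge1]}{1-\phi(u,0)/y}=\frac{1-\phi(u,0)/\beta}{1-\phi(u,0)/y}.
\]
Substitute~\eqref{eq:contour} into~\eqref{eq:joint} and apply Fubini's theorem. \qed

\section{Proof of Theorem~\ref{thm:path}: The Path to a Late Consensus}

\subsection{Removing Atypical Paths}
In~\eqref{eq:tilted}, at most one pair $(n,l)$ occurs on any path, and it satisfies $n\le t$ and $l\le G_n$. Divide by~\eqref{eq:main} and use the Cauchy--Schwarz inequality with $\tE\max_{n\le t}v^{2G_n}\le t\,\tE v^{2G}$. For large $t$, and any $\mathcal E$ determined by the batches up to time $t$, we get
\begin{equation}\label{eq:transfer}
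\pr_x(\mathcal E\mid\tau=t)\le C\sqrt t\;\tE_x\Bigl[\max_{n\le t}v^{G_n};\,\mathcal E\Bigr]\le C't\,\tP_x(\mathcal E)^{1/2}.
\end{equation}

Let $\nu\le t$ be the number of services completed by time $t$. Consider the event that, for all $n\le\nu$ and each $F\in\{R,J,G,Z^2\}$,
\begin{equation}\label{eq:good}
R_n+J_n+G_n\le t^{1/8},\qquad\Bigl|\sum_{i\le n}F_i-n\,\tE F\Bigr|\le t^{2/3}.
\end{equation}
These variables have all moments under $\tP$. The $2k$-th moment of a centered sum of $n\le t$ of them is $O(t^k)$. By Markov's inequality and a union bound over $n\le t$, the $\tP$-probability that~\eqref{eq:good} fails decays faster than any power of $t$. By~\eqref{eq:transfer}, the event~\eqref{eq:good} has conditional probability tending to one.

Suppose that~\eqref{eq:good} holds and $\tau=t$, so that $t_\nu=t$. The number $n(s)$ of services completed by time $st$ then satisfies
\begin{equation}\label{eq:clock}
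n(s)=st/m+O(t^{2/3}),\qquad\text{uniformly in }s\in[0,1].
\end{equation}
Within any one of these services, $H$, $A$ and $D$ change by at most $t^{1/8}$. Since $\tE J=\tE G$ by~\eqref{eq:moments}, the limits for $H$ and $A$ follow.

\subsection{The Brownian Bridge}
We use the following theorem~\cite[Section~24]{Bil}. Take a sequence of finite lists of real numbers. Suppose that each list has sum $0$ and sum of squares $1$, and that the largest absolute entry tends to $0$. Put each list in uniformly random order. Then the partial sum processes, with time rescaled to $[0,1]$, converge weakly to a standard Brownian bridge.

The event $\{\tau=t_n=t\}$ depends on the first $n-1$ services only through the sums of their $R$'s and of their $Z$'s. Hence these services remain exchangeable given $\tau=t$ and $\nu=n$. On $\{\tau=t\}$ we have $1\le D_t\le G_\nu$. So~\eqref{eq:good}, \eqref{eq:clock} and~\eqref{eq:moments} show that, with conditional probability tending to one,
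\[
\sum_{i<\nu}Z_i=O(t^{1/8}),\qquad \sum_{i<\nu}Z_i^2=\sigma^2t+O(t^{2/3}),\qquad\max_{i<\nu}|Z_i|\le t^{1/8}.
\]
These three properties do not depend on the order of $Z_1,\dots,Z_{\nu-1}$.

Condition on $\nu$ and on the unordered list of these values, and apply the quoted theorem to the centered and normalized list. Centering changes each partial sum by $O(t^{1/8})$, and the normalizing factor is $(1+o(1))\sigma\sqrt t$. Therefore
\[
s\longmapsto\frac1{\sigma\sqrt t}\sum_{i\le s(\nu-1)}Z_i
\]
converges weakly to the bridge. By~\eqref{eq:clock}, $n(s)/(\nu-1)\to s$ uniformly in probability. The limit process is continuous, and the last service and the changes within a service are $o(\sqrt t)$. This proves (a).

\subsection{The Number of Cycles}
Call a service \emph{initial} if it starts with an empty queue. Under $\tP$, the walk $Z_1+\dots+Z_n$ is centered and non-degenerate, and so it is unbounded above. Hence there are infinitely many initial services. Whether a service is initial is decided before it starts, so the initial services are i.i.d.\ with the tilted law.

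Let $k\le t$ be the number of initial services completed by time $t$, and let $M$ be the number of these with $J=0$. Exactly the latter services raise the running maximum, so $M=\max_{s\le t}D_s-x$. Each of the other initial services opens one busy period. If $\tau=t$, then $D_{t-1}=0<x$. Thus $t-1$ lies in a busy period, which is the last one to reach level $0$. It follows that $T=k-M$.

By Hoeffding's inequality and a union bound over the values of $k$,
\[
\tP\bigl(|M-\tj k|>t^{1/8}\sqrt k\,\bigr)\le2t\,e^{-2t^{1/4}} .
\]
By~\eqref{eq:transfer}, this event is also negligible given $\tau=t$. By (a), $M/(\sigma\sqrt t)$ converges in law to the maximum of the bridge, which exceeds $y$ with probability $e^{-2y^2}$. Since $\tj\in(0,1)$, the ratio $k/\sqrt t$ is tight. Consequently $T-M(1-\tj)/\tj$ is $O(t^{3/8})$ in probability, and (b) follows. \qed

\subsection{Further Comments}

By Theorem~\ref{thm:path}, a consensus at a large time $t$ involves about $\sqrt t$ cycles. Conditioning on many cycles selects different paths. The honest side builds a lead of linear size and then loses it, and the time taken is linear in the number of cycles. So the tails of $\tau$ and of $T$ describe different rare events.

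\begin{proposition}
Consider the single-block model with $\rho<1$ and $x\ge1$. Put $h:=j_0z_*/(1-j_0z_*)$ and $d:=\Lambda'(\log(1/z_*))>0$. Given $T>n$, as $n\to\infty$, we have in probability
\[
\frac{S_{(n)}}n\to h,\qquad
\frac\tau n\to h\,\E[R\mid J=0]+\E\Bigl[R+\frac{(J-1)\,\E R}{1-\rho}\Bigm|J\ge1\Bigr]+\frac hd .
\]
\end{proposition}
\begin{proof}
By regeneration at $e_n$, Lemma~\ref{lem:W} and Theorem~\ref{thm:exact}(c), the conditional law of the first $n$ cycles has density at most $z_*^{-1}\prod_{i\le n}(z_*^{X_{(i)}}/\gamma)$. The product is the density of i.i.d.\ cycles in which $X$ is geometric with ratio $j_0z_*$ and nothing else is changed. The weak law for these cycles gives $S_{(n)}/n\to h$. Since the mean climbing time is $\beta'(1)=\E R/(1-\rho)$, it also shows that $e_n/n$ tends to the sum of the first two terms in the limit.

Given these cycles, $\tau-e_n$ has law $\pr_k(\tau\in\cdot\mid\tau>0)$, where $k=x+S_{(n)}$. Let $\pr^*:=\pr^{\log(1/z_*)}$. By~\eqref{eq:lastexit}, a change of measure, and $\pr_k(\tau>0)\ge z_*^k$,
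\[
\pr_k(\tau=t\mid\tau>0)\le z_*^{-1}\sum_{j\ge1}\pr^*(t_j=t,\ Z_1+\dots+Z_j=1-k).
\]
Under $\pr^*$, the walk $V_j:=\sum_{i\le j}(Z_i+dR_i)$ is centered by~\eqref{eq:deriv}, and its steps have exponential moments. On the displayed event, $V_j=dt-k+1$ and $t\ge j$. So for $\varepsilon>0$,
\[
z_*\,\pr_k\bigl(|d\tau-k+1|>\varepsilon k\mid\tau>0\bigr)\le\sum_{j\le2k/d}\pr^*(|V_j|>\varepsilon k)+\sum_{j>2k/d}\pr^*(V_j\ge dj/2).
\]
The right side tends to zero as $k\to\infty$, by Chernoff's bound. Hence $(\tau-e_n)/n\to h/d$.
\end{proof}

\section{Future Work}

We have determined the time to consensus in the original time scale, against the adversary of~\cite{DGS}. Two extensions lie outside our proofs.
\begin{enumerate}
\item What is the decay rate if the adversary may publish blocks and induce delayed honest nodes to extend them?
\item What happens if the delays of different blocks are dependent?
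\end{enumerate}
In the first problem, the effect of an honest block depends on the current lead, so the services can no longer be permuted. In the second, an increase of the honest height need not be a regeneration time, and~\eqref{eq:lastexit} would have to keep track of the state of the network.

\end{document}
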